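\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[definition]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\UU}{\mathbf{U}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dom}{dom}

\title[Busy Beaver limit laws for emergent complexity]{Algorithmic Networks:\\ Busy Beaver limit laws for emergent complexity\\ in optimal languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies the algorithmic complexity that emerges when $N$ randomly generated programs imitate their fittest neighbors in a time-varying network. For the average gain of a node, Abrah\~ao, Wehmuth, and Ziviani stated a lower bound with leading term $(\tau-\Omega)\lg N$, where $\tau$ is a diffusion density and $\Omega$ is a halting probability. We work in their model with an optimal prefix-free language. We show that their average has to be modified: if isolated programs run for two or more cycles, its lower limit is almost surely $-\infty$ on every sequence of networks. We therefore leave out of the average the vanishing fraction of nodes whose own programs are longer than $\lg N$. For this censored average, the coefficient $\tau-\Omega$ improves almost surely to $\tau$, which is optimal. In probability, the logarithm improves to a Busy Beaver function of $\lg N$, with an exact limit law. This needs only one message to be passed, together with a condition on the number of cycles that is necessary and sufficient. The condition holds whenever the number of cycles is computably bounded in $N$. An analogous law holds for single nodes without censoring.
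\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the information that computable systems gain by being connected. In an algorithmic network \cite{AWZ}, each vertex of a time-varying graph carries a randomly generated program. In the Busy Beaver imitation game (BBIG), each program computes an integer, and each node then keeps the largest integer it has heard of. The emergent algorithmic complexity of a node is the complexity of its final output minus the complexity of what it would have returned in isolation. Its average over nodes and placements is called the expected emergent algorithmic complexity (EEAC). Divergence of the EEAC with the population size $N$ is called expected emergent open-endedness (EEOE).

The main theorem of Abrah\~ao, Wehmuth, and Ziviani \cite[Theorem~8.1]{AWZ} bounds the EEAC from below, in the limit and with probability one, by
\begin{equation}\label{eq:source}
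\bigl(\tau-\Omega(w,c)\bigr)\lg N-\Omega(w,c)\bigl(\lg x+2\lg\lg x\bigr)-O(1).
\end{equation}
Here $w$ is the network input and $\tau$ is the average fraction of nodes reached by the fittest program. The number of cycles $c=c(x)$ is a computable function of a parameter $x$, and $\Omega(w,c)$ is the probability of halting in all $c$ cycles. The bound is at most logarithmic, and it yields EEOE only if $\tau$ exceeds $\Omega(w,c)$ and $x$ is polynomially bounded. As far as we know, later work on these networks \cite{SIS,Learning,Game,Observers} has not improved the logarithmic rate.

We determine the actual growth when the programming language is optimal. Sections~\ref{sec:model}--\ref{sec:tail} fix the model and define the EEAC $E_N$. They also define the \emph{censored} EEAC $E_N^\circ$, which omits the $o(N)$ nodes whose own programs are longer than $\lg N$. Let $A$ be prefix complexity, let $T(n)$ be the probability that a random program first outputs more than $n$, and let $B(k)$ be the least $n$ with $T(n)\le 2^{-k}$. This $B$ is a Busy Beaver function, and it eventually exceeds every computable function.

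Our main result is Theorem~\ref{thm:main}. If at least one message is passed, then $E_N^\circ\to\infty$ in probability exactly when $N\,T(A(c))\to\infty$. In that case
\[
\PP\bigl[E_N^\circ\le B(\lg N+s)\bigr]\longrightarrow \exp(-2^{-s})\qquad\text{for every real }s.
\]
The same holds for a single node, without censoring, once $N$ is replaced by the number of nodes it hears from. Theorem~\ref{thm:as} treats the probability-one form of \eqref{eq:source}. For $E_N^\circ$, it raises the coefficient of $\lg N$ to $\tau$ and shows that this coefficient cannot be raised further.

These improved bounds on the average concern $E_N^\circ$, and they cannot hold for $E_N$. Theorem~\ref{thm:raw} shows that $\liminf E_N=-\infty$ almost surely whenever $c\ge2$. Thus, for optimal languages, \cite[Theorem~8.1]{AWZ} is false as stated. The same theorem describes what happens instead: for fixed $c\geq 2$ and $N\tau\to\infty$, the value $E_N$ has Busy Beaver size and a random sign.

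Section~\ref{sec:diameter} applies the main result to networks of large diameter. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The three longest arguments are given in full in the appendix.

\section{The Busy Beaver Imitation Game (BBIG)}\label{sec:model}

\subsection{Discussion on the model}

A networked node runs its program once and afterwards only forwards maxima. An isolated node feeds each output back into its own program. Consequently, the graph matters only through the set of nodes from which each node hears.

We write $\lg$ for the binary logarithm and identify inputs and outputs with natural numbers. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. They may depend on the machines, on $w$, and on objects declared to be fixed. They never depend on $N$ or on the network.

\subsection{Definitions on languages and populations}

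\begin{definition}
Let $V$ be an optimal prefix-free machine with outputs in $\NN$, and let $A(x)=\min\{|q|:V(q)=x\}$.
\end{definition}

We use the following standard facts \cite{DH}. If $\mu\ge0$ is lower semicomputable and has finite sum, then $\mu(x)\le C_\mu 2^{-A(x)}$ (the coding theorem). The function $A$ tends to infinity but has no unbounded computable lower bound. Finally, $A(x)\le2\lg(x+2)+C$, so that
\begin{equation}\label{eq:small}
\max_{x\le n}A(x)\le n\qquad\text{for all large }n.
\end{equation}

\begin{definition}\label{def:language}
An \emph{optimal language} is a prefix-free set $L$ of binary words with a partial computable map $(p,y)\mapsto\UU(p\circ y)$, undefined for $p\notin L$, that has the following property.
\begin{itemize}
\item[(U)] For each partial computable $g\colon\NN^2\to\NN$ there is a constant $C_g$ such that, for every $x$, some $p\in L$ with $|p|\le A(x)+C_g$ satisfies $\UU(p\circ y)\simeq g(x,y)$ for all $y$.
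\end{itemize}
We fix such a language throughout. Programs $p_1,p_2,\dots$ are drawn independently with $\PP[p]=\gamma2^{-|p|}$, where $\gamma$ is the normalizing constant. The population of size $N$ is $p_1,\dots,p_N$.
\end{definition}

\begin{note}
The program in (U) is a fixed routine for $g$ followed by a shortest description of $x$. For an example, take $L=\dom V$ and let $p$ act as the partial computable function with index $V(p)$. Complete codes, for which $\gamma=1$, are also allowed.
\end{note}

\begin{note}\label{note:decidable}
In \cite{AWZ}, program size in $L$ is identified with the usual prefix complexity, and $L$ is also called recursive. These requirements are incompatible (compare \cite{CS}). Indeed, $a_n=2^{-n}\#\{p\in L:|p|\le n\}$ is summable. The numbers below $2^k$ have distinct programs of length at most $k+A(k)+C$, so $\max_{k\le n\le2k}a_n\ge2^{-A(k)-C}$ for large $k$. If $L$ were decidable, this would give an unbounded computable lower bound for $A$. We keep optimality and drop decidability.
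\end{note}

\begin{definition}
Let $\UU'(p\circ y)$ be $\UU(p\circ y)+1$ if this is defined, and $0$ otherwise. Fix a network input $w$, and put $y_0=w$ and $y_{k+1}=\UU'(p\circ y_k)$. The \emph{first output} of $p$ is $X=y_1$. Its \emph{isolated output} after $c$ cycles is $Y=y_c$ if $y_1,\dots,y_c$ are all positive, and $Y=0$ otherwise. We write $X_i,Y_i$ for the outputs of $p_i$, and $\Omega(w,c)=\PP[Y>0]$.
\end{definition}

The set $\{p:X>0\}$ is computably enumerable and prefix-free. Hence, with $C$ independent of $c$,
\begin{equation}\label{eq:iso}
A(X)\le|p|+C,\qquad A(Y)\le|p|+A(c)\,\mathbf 1_{\{Y>0\}}+C .
\end{equation}

\subsection{Definitions on networks}

\begin{definition}
A \emph{network} consists of a time-varying graph on $N$ vertices, a number $c$ of cycles, and a schedule of communication rounds. All three are chosen independently of the population and may vary with $N$. Let $R(v)$ be the set of vertices, including $v$, from which a time-respecting path reaches $v$ during those rounds. Put
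\[
r_v=|R(v)|,\qquad \tau_N=\frac1{N^2}\sum_v r_v .
\]
A \emph{placement} is a bijection $\pi$ from the vertices to $\{1,\dots,N\}$. Under $\pi$, the \emph{networked output} of $v$ is $\max_{u\in R(v)}X_{\pi(u)}$.
\end{definition}

\begin{note}
As in \cite[Lemma~8.6 and Corollary~9.1]{AWZ}, every node reached by a larger value adopts it. A uniformly random placement puts a given program in $R(v)$ with probability $r_v/N$. So $\tau_N$ is the average singleton diffusion density of \cite{AWZ}, taken over the whole diffusion. The density over a shorter time window is at most $\tau_N$.
\end{note}

\section{Average emergent algorithmic complexity}\label{sec:average}

\subsection{Discussion on long programs}

The proof of \eqref{eq:source} uses \cite[Lemma~8.4]{AWZ} to bound the contribution of program lengths to the isolated average by $\Omega(w,c)\lg N$. That step replaces the frequency of each program by its probability. The replacement breaks down for programs much longer than $\lg N$, whose expected number of occurrences is far below one. Such programs are a vanishing fraction of the population, but one of them can outweigh all the others.

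We keep these programs in the game, where they compute and transmit as usual. We only refrain from counting the nodes that carry them.

\subsection{Definitions on emergent complexity}

\begin{definition}
The \emph{emergent algorithmic complexity} of $v$ under $\pi$, and the \emph{EEAC}, are
\[
\Delta_v^\pi=A\Bigl(\max_{u\in R(v)}X_{\pi(u)}\Bigr)-A\bigl(Y_{\pi(v)}\bigr),
\qquad
E_N=\frac1{N!}\sum_\pi\frac1N\sum_v\Delta_v^\pi .
\]
As in \cite{AWZ}, both are functions of the random population. The distribution of $\Delta^\pi_v$ does not depend on $\pi$, and we write $\Delta_v$ when $\pi$ is fixed.
\end{definition}

\begin{definition}
A program is \emph{short} if $|p|\le\lg N$, and \emph{long} otherwise. The \emph{censored EEAC} is
\[
E_N^\circ=\frac1{N!}\sum_\pi\frac1N\sum_{v:\ p_{\pi(v)}\text{ short}}\Delta_v^\pi .
\]
\end{definition}

\section{The tail of the fitness distribution}\label{sec:tail}

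\subsection{Discussion on the Busy Beaver scale}

A population of size $N$ is likely to contain a Busy Beaver program of length about $\lg N$. This observation gives the logarithm in \eqref{eq:source}. However, a program can also compute a huge number and then print that many of its own random bits. Each such program is very unlikely, but together they carry a large part of the tail of $X$. We will show that almost all of the tail above $n$ consists of numbers whose complexity is far above $n$.

\subsection{Definitions on tails and halting probabilities}

\begin{definition}
For $n\in\NN$ and real $k$, let
\[
T(n)=\PP[X>n],\qquad B(k)=\min\{n:T(n)\le2^{-k}\}.
\]
\end{definition}

\begin{definition}
A \emph{statistic} is a function $S\colon L\to\NN$ for which the set $\{(p,x):S(p)=x\ge1\}$ is computably enumerable.
\end{definition}

The output $X$ is a statistic, and so is $Y$ for fixed $c$. The coding theorem, together with (U) for $g(x,y)=x$, gives
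\begin{equation}\label{eq:coding}
\PP[S=x]\le C_S2^{-A(x)},\qquad \PP[X=x]\ge\kappa2^{-A(x)}\qquad(x\ge1).
\end{equation}
By (U), some program never halts. Thus $0<T(n)\le T(0)<1$.

\begin{definition}
Let $\alpha=\sum_{q\in\dom V}2^{-|q|}$. This real is Martin-L\"of random \cite{Chaitin,DH}. Enumerate $\dom V$ computably, at most one word per stage, so that $q$ appears at a stage $t(q)\ge\max\{1,V(q)\}$. Put
\[
\alpha_n=\sum_{t(q)\le n}2^{-|q|},\qquad h(n)=\alpha-\alpha_n .
\]
\end{definition}

The choice of stages gives $\sum_{x>n}2^{-A(x)}\le h(n)$. The coding theorem gives $\alpha_x-\alpha_{x-1}\le C2^{-A(x)}$. Therefore
\begin{equation}\label{eq:hT}
\kappa\,h(n)\le T(n)\le C\,h(n).
\end{equation}

\section{Busy Beaver growth in the BBIG}\label{sec:proofs}

The main tool is Lemma~\ref{lem:gap}. Informally, it says that when one output of a random program exceeds a large threshold, any other output is very likely to be either bounded or above the threshold too. Lemmas~\ref{lem:complex} and~\ref{lem:B} use it to control the networked outputs. Lemma~\ref{lem:iso} controls the isolated outputs. Lemma~\ref{lem:limit} is needed only for the uncensored average.

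\subsection{Lemmas}

\begin{lemma}\label{lem:gap}
Let $\nu$ be a lower semicomputable finite measure on $\NN^2$. Then
\[
\lim_{a\to\infty}\ \limsup_{n\to\infty}\ \frac{\nu\{(x,j):x>n,\ a<j\le n\}}{T(n)}=0 .
\]
\end{lemma}

\begin{proof}[Main idea of the proof]
Otherwise, at infinitely many scales, a fixed fraction of the mass near $\alpha$ would belong to sets that can be made pairwise disjoint. A stopping-time argument shows that the reals with $m$ such scales have measure $O(1/m)$, which contradicts the randomness of $\alpha$. The full proof is in Appendix~\ref{app:gap}.
\end{proof}

\begin{lemma}\label{lem:complex}
For every statistic $S$ and every total computable $f\colon\NN\to\NN$,
\[
\PP\bigl[S>n,\ A(S)\le f(n)\bigr]=o(T(n)).
\]
In particular, $T(n+1)/T(n)\to1$.
\end{lemma}

\begin{proof}
We may assume that $f$ is strictly increasing. Let $j(q)$ be the least $j$ with $|q|\le f(j)$. Let $\nu(x,j)$ be the sum of $2^{-|q|}$ over the words with $V(q)=x$ and $j(q)=j$.

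Fix $a$. For large $n$, every $x>n$ has $A(x)>f(a)$. If also $A(x)\le f(n)$, then a shortest description $q$ of $x$ has $a<j(q)\le n$. By \eqref{eq:coding}, the probability in question is at most $C_S\,\nu\{x>n,\ a<j\le n\}$, and Lemma~\ref{lem:gap} applies.

For the last claim, take $S=X$ and $f(n)=n$, and note that $A(n+1)\le n$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:B}
The function $B$ has the following properties.
\begin{enumerate}
\item[(a)] $2^kT(B(k))\to1$ as $k\to\infty$.
\item[(b)] There is a constant $C_0\geq 0$ such that $x>B(k)$ implies $A(x)\ge k-C_0$.
\item[(c)] For every total computable $f$ and real $s$, we have $B(\lg r+s)>f(r)$ for all large $r$. Consequently, $r\,T(f(r))\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $T>0$, we have $B(k)\to\infty$. Part (a) follows from Lemma~\ref{lem:complex} and $T(B(k))\le2^{-k}<T(B(k)-1)$. Part (b) follows from $\kappa2^{-A(x)}\le\PP[X=x]\le2^{-k}$.

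For (c), let $j=\lceil\lg r\rceil$ and $x=1+\max_{i\le2^j}f(i)$. Then $A(x)=O(\lg j)$, so (b) gives $x\le B(\lg r+s)$ for large $r$. Hence $r\,T(f(r))>2^{-s}$ eventually, and $s$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:iso}
Almost surely, the fraction of long programs tends to $0$,
\[
\frac1N\sum_{i\le N}\min\{|p_i|,\lg N\}=o(\lg N),
\]
and, uniformly in $c$,
\[
\frac1N\sum_{i\le N:\ p_i\text{ short}}A(Y_i)\le\bigl(\Omega(w,c)+o(1)\bigr)A(c)+o(\lg N).
\]
\end{lemma}

\begin{proof}
Let $\widehat\PP_N$ be the empirical distribution of the population. By the strong law of large numbers, it almost surely converges to $\PP$ at every point of the countable set $L$. It then converges in total variation, so $\widehat\PP_N[H]-\PP[H]\to0$ uniformly over $H\subseteq L$. This gives the first claim.

For any $\ell$, the first displayed average is at most $\ell+\widehat\PP_N[|p|>\ell]\lg N$. Letting $\ell$ be large gives the second claim. The third follows from the second, from \eqref{eq:iso}, and from the choice $H=\{Y>0\}$.
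\end{proof}

The next lemma uses the limit theorem of Barmpalias and Lewis-Pye \cite[Theorem~1.7]{BLP} in the following form (see \cite[Theorem~4 and Section~5]{AS}). \emph{If computable nondecreasing sequences of rationals $\beta_n$ and $\alpha_n$ converge to reals $\beta$ and $\alpha$, and $\alpha$ is Martin-L\"of random, then $(\beta-\beta_n)/(\alpha-\alpha_n)$ has a finite limit.}

\begin{lemma}\label{lem:limit}
For every statistic $S$, the ratio $\PP[S>n]/T(n)$ has a finite limit.
\end{lemma}

\begin{proof}
Enumerate $\{p:S(p)>0\}$ computably, at most one program per stage, so that $p$ appears at a stage $t'(p)\ge S(p)$. For fixed $a$, the quantity $\gamma^{-1}\PP[S>a,\ t'>n]$ is the $n$th remainder of a computable series of nonnegative rationals. Its ratio to $h(n)$ therefore has a finite limit. For $n\ge a$,
\[
\PP[S>a,\ t'>n]-\PP[S>n]=\PP[t'>n,\ a<S\le n].
\]
Apply Lemma~\ref{lem:gap} to $\nu(x,j)=\gamma^{-1}\PP[t'=x,\ S=j]$, $j\ge1$. With \eqref{eq:hT}, it shows that the upper and lower limits of $\PP[S>n]/h(n)$ differ by an amount that tends to $0$ as $a\to\infty$. So this ratio converges. For $S=X$ its limit is positive by \eqref{eq:hT}, and we divide the two limits.
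\end{proof}

\subsection{Theorem on the limit law}

\begin{theorem}[Exact growth of emergent complexity]\label{thm:main}
Fix an optimal language, an input $w$, and a sequence of networks with $c=c_N$ cycles. Consider either of two cases:
\begin{enumerate}
\item[(a)] $D=E_N^\circ$ and $r=N$, where for every large $N$ some vertex has $r_v\ge2$;
\item[(b)] $D=\Delta_v$ and $r=r_v$, where $v=v_N$ is any sequence of vertices.
\end{enumerate}
In each case, the following are equivalent as $N\to\infty$:
\begin{enumerate}
\item[(i)] $r\,T(A(c))\to\infty$;
\item[(ii)] $D\to\infty$ in probability;
\item[(iii)] $r\to\infty$ and, for every real $s$,
\[
\PP\bigl[D\le B(\lg r+s)\bigr]\to\exp(-2^{-s}).
\]
\end{enumerate}
These conditions hold if $r\to\infty$ and $c$ is bounded by a computable function of $r$. They imply $\PP[D>f(r)]\to1$ for every total computable $f$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii). Since $T\le1$, we have $r\to\infty$. Fix $s$ and let $n=B(\lg r+s)$. By Lemma~\ref{lem:B}, $rT(n)\to2^{-s}$, and $n\ge r$ eventually. Comparison with (i) shows that $A(c)<n$ eventually.

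Let $Z$ be the largest first output in the population in case (a), and the largest in $R(v)$ in case (b). It is the maximum of $r$ independent copies of $X$, so
\[
\PP[Z\le n]=(1-T(n))^r\to\exp(-2^{-s}).
\]
If $Z\le n$, then $D\le n$ by \eqref{eq:small}. By Lemma~\ref{lem:complex} and a union bound,
\[
\PP[Z>n,\ A(Z)\le n^4]\le r\cdot o(T(n))\to0 .
\]
It remains to show that $A(Z)>n^4$ implies $D>n$, outside an event of vanishing probability.

In case (b), the program at $v$ has length at most $n$ with probability tending to $1$. Then \eqref{eq:iso} gives $D>n^4-2n-C>n$.

In case (a), at least $N/2+1$ programs are short with probability tending to $1$. Choose vertices $u\ne v$ with $u\in R(v)$, and an index $i$ with $X_i=Z$. At least a fraction $1/(2N)$ of the placements put $p_i$ at $u$ and a short program at $v$. In these placements, $v$ is counted and returns $Z$. All other networked complexities are nonnegative. Using \eqref{eq:iso} and $n\ge N$, we obtain
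\[
D\ge\frac{n^4}{2N^2}-\lg N-n-C>n .
\]

(iii)$\Rightarrow$(ii). Let $f$ be total computable. By Lemma~\ref{lem:B}(c),
\[
\limsup\PP[D\le f(r)]\le\exp(-2^{-s})
\]
for every $s$. Letting $s\to-\infty$ proves both (ii) and the last assertion of the theorem.

(ii)$\Rightarrow$(i). Suppose that $rT(A(c))\le M$ along a subsequence. Any collection of at most $r$ programs then has all first outputs at most $A(c)$ with probability at least
\[
\bigl(1-T(A(c))\bigr)^r\ge\exp\bigl(-M/(1-T(0))\bigr)=:\delta>0 .
\]
By (U), there is a program $p_+$ with $\UU'(p_+\circ y)=y+1$. It has $X=w+1$ and $Y=w+c$, so $A(Y)\ge A(c)-C$.

In case (b), with probability at least $\delta\,\PP[p_+]$, the vertex $v$ carries $p_+$ and all other first outputs in $R(v)$ are at most $A(c)$. Then $D\le2\lg(A(c)+2)-A(c)+C$, which is bounded above.

In case (a), $A(c)\to\infty$ along the subsequence. With probability at least $\delta-o(1)$, all first outputs are at most $A(c)$ and at least $\kappa N$ programs equal $p_+$. Since $p_+$ is short for large $N$, we then have $D\le2\lg(A(c)+2)-\kappa A(c)+C<0$.

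In both cases (ii) fails. Finally, if $c$ is computably bounded in $r$, then so is $A(c)$. When $r\to\infty$, Lemma~\ref{lem:B}(c) then gives (i).
\end{proof}

\subsection{Theorem on the almost sure bound}

\begin{theorem}[The optimal coefficient of $\lg N$]\label{thm:as}
Fix an optimal language and an input $w$.
\begin{enumerate}
\item[(a)] Almost surely, with error terms uniform over all networks and all $c$,
\begin{align*}
E_N^\circ&\ge\frac1N\sum_v\lg r_v-\bigl(\Omega(w,c)+o(1)\bigr)A(c)-o(\lg N)\\
&\ge\bigl(\tau_N-o(1)\bigr)\lg N-\bigl(\Omega(w,c)+o(1)\bigr)A(c).
\end{align*}
\item[(b)] For every $\tau\in[0,1]$ there are networks with constant $c$ and $\tau_N\to\tau$ such that $\liminf E_N^\circ/\lg N=\tau$ almost surely.
\end{enumerate}
\end{theorem}

If $c=c(x)$ is computable, then $A(c)\le\lg x+2\lg\lg x+O(1)$. So for polynomially bounded $x$, the bound in (a) exceeds \eqref{eq:source} by at least $(\Omega(w,c)-o(1))\lg N$. Part (b) shows that the growth in Theorem~\ref{thm:main} does not in general hold almost surely.

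\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:sharp}.

By Lemma~\ref{lem:B}(a), there is a $\kappa$ with $T(B(k))\ge\kappa2^{-k}$ for all integers $k\ge0$. For $0\le k\le\lg N-2\lg\lg N$, the number of $i\le N$ with $X_i>B(k)$ is binomial with mean at least $\kappa N2^{-k}\ge\kappa\lg^2N$. By Chernoff's bound, it falls below half its mean with probability at most $\exp(-\kappa\lg^2N/8)$. These probabilities are summable over $k$ and $N$. Hence, almost surely, for all large $N$ and all such $k$, at least a fraction $\kappa2^{-k-1}$ of the programs have $X_i>B(k)$.

Fix a population sequence for which this and Lemma~\ref{lem:iso} hold. Given $v$, let $k=\lfloor\lg r_v-2\lg\lg N\rfloor$, and suppose that $k\ge C_0$. A random placement puts no program with $X_i>B(k)$ in $R(v)$ with probability at most
\[
(1-\kappa2^{-k-1})^{r_v}\le\exp(-\kappa\lg^2N/2).
\]
It puts a long program at $v$ with probability $o(1)$. In every other placement, $v$ is counted and its networked output has complexity at least $k-C_0$, by Lemma~\ref{lem:B}(b). The networked term of $v$, averaged over placements, is thus at least $\lg r_v-o(\lg N)$. If $k<C_0$, this estimate is trivial.

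Averaging over $v$ and subtracting the bound in Lemma~\ref{lem:iso} gives the first inequality. By concavity, $\lg r\ge\frac{r-1}{N}\lg N$ for $1\le r\le N$, which gives the second.
\end{proof}

\subsection{Theorem on the uncensored average}

\begin{theorem}[Size and sign of the EEAC]\label{thm:raw}
Fix an optimal language and an input $w$.
\begin{enumerate}
\item[(a)] Let $\mathcal F_N$ be the event that $E_N<-B(\lg N)$ for every network on $N$ vertices with $c\ge2$. Then $\liminf\PP[\mathcal F_N]>0$, and almost surely $\mathcal F_N$ occurs for infinitely many $N$.
\item[(b)] Fix $c\ge2$. There is a $\theta\in(0,1)$ such that, for all networks with $c$ cycles and $N\tau_N\to\infty$, and all $d_N\to\infty$,
\[
\PP[E_N>0]\to\theta,\qquad
\PP\bigl[B(\lg N-d_N)\le|E_N|\le B(\lg N+d_N)\bigr]\to1 .
\]
\item[(c)] Suppose instead that isolated programs are stopped after one cycle, so that $Y=X$. If for every large $N$ some vertex has $r_v\ge2$, then both limits in \textup{(b)} hold with $\theta=1$.
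\end{enumerate}
\end{theorem}

On complete graphs with a fixed number of cycles, \eqref{eq:source} tends to $+\infty$. Part (a) therefore contradicts \cite[Theorem~8.1]{AWZ} for optimal languages. It does so both in the probability-one reading specified in the appendix of \cite{AWZ} and in the weaker reading in probability.

\begin{proof}
We prove (a) here, and (b) and (c) in Appendix~\ref{app:raw}.

Apply (U) to the function with $g(x,w)=w$ and $g(x,y)=x+w$ for $y\ne w$. For each $z>w$, this gives a program of probability at least $\kappa2^{-A(z)}$ with
\begin{equation}\label{eq:delayed}
X=w+1,\qquad Y=z\quad\text{for all }c\ge2 .
\end{equation}
Let $N$ be large and $n=B(\lg N)$, so that $NT(n)\to1$. Let $H$ be the set of these programs with $z>n$ and $A(z)>n^4$. By \eqref{eq:coding} and Lemma~\ref{lem:complex}, $\PP[H]\ge\kappa T(n)$.

The probability that all $X_i\le n$ and that some $p_i$ lies in $H$ is
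\[
(1-T(n))^N-(1-T(n)-\PP[H])^N\ge e^{-1}(1-e^{-\kappa})-o(1).
\]
On this event, $E_N\le n-n^4/N<-n$ for every network, by \eqref{eq:small} and $n\ge N$. This proves the first claim.

It follows that the event ``$\mathcal F_N$ infinitely often'' has positive probability. Since $E_N$ is symmetric in $p_1,\dots,p_N$, this event is invariant under finite permutations of the programs. By the Hewitt--Savage zero--one law, it has probability one.
\end{proof}

\section{Emergence without a small diameter}\label{sec:diameter}

In \cite[Corollary~9.1]{AWZ}, EEOE is derived from a diameter of order $\lg N$. By Theorem~\ref{thm:main}(a), the diameter plays no role for the censored average, although that average may be carried by very few nodes. Part (b) of the theorem gives a statement about almost all nodes. It applies even to paths, and to diffusions that reach a vanishing fraction of the network.

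\subsection{Corollary}

\begin{corollary}\label{cor:diameter}
Fix an optimal language and an input $w$. Suppose that there are at least $m=m_N$ communication rounds, where $m\le N$ and $m\to\infty$, and that the graph of each round is strongly connected. Suppose also that $c$ is bounded by a computable function of $m$. Then, for every total computable $f$, the fraction of vertices with $\Delta_v>f(m)$ tends to $1$ in probability.
\end{corollary}

\begin{proof}
Go backwards through the rounds. The set of vertices that can still reach $v$ gains an element in each round, until it contains every vertex. So $r_v\ge m$ for all $v$.

By Lemma~\ref{lem:B}(c), $r_vT(A(c))\ge mT(A(c))\to\infty$. We may assume that $f$ is increasing. Apply Theorem~\ref{thm:main}(b) to vertices $v_N$ that maximize $\PP[\Delta_v\le f(m)]$. This maximum tends to $0$, and Markov's inequality completes the proof.
\end{proof}

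\section{Related Work and Future Research}\label{sec:related}

The model, the EEAC, and the separation into networked and isolated terms are due to Abrah\~ao, Wehmuth, and Ziviani \cite{AWZ}. Inequality \eqref{eq:iso} is essentially their Lemma~8.2, and Lemma~\ref{lem:B}(b) plays the role of the Busy Beaver estimate in their Lemma~8.1. They treat a susceptible--infected--susceptible variant in \cite{SIS} and survey the model in \cite{Game}. Related networks are used to study undecidable problems in \cite{Learning} and observer-independent emergence in \cite{Observers}. We have not examined how Theorem~\ref{thm:raw} affects those variants.

Up to a bounded shift of the argument, $B$ is the function $BP'$ of Bienvenu and Shen \cite{BS}. Andreev \cite{Andreev}, extending work of G\'acs, compares it with other Busy Beaver functions. The closest results we know to Lemma~\ref{lem:complex} are in Vovk \cite[Lemmas~3 and~4]{Vovk}. They show that the tail of the universal semimeasure changes by at most a constant factor when the threshold is computably increased, or when size is replaced by complexity. Lemma~\ref{lem:complex} makes the corresponding ratios for $X$ tend to $1$. This sharper form is what yields a limit law and statements with probability tending to one.

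Lemma~\ref{lem:limit} rests on the theorem of Barmpalias and Lewis-Pye \cite{BLP}. Turning a bound on the number of bad scales into a randomness test is a known method, which Andreev and Shen \cite{AS} use to reprove that theorem. The two shifted grids in Appendix~\ref{app:gap} are the standard one-third trick of harmonic analysis.

Two questions remain open here. The first is what happens for decidable, and hence non-optimal, languages (Note~\ref{note:decidable}), about which our theorems say nothing. The second is the limiting sign distribution of $E_N$ when $c$ grows with $N$.

\section{Conclusion}\label{sec:conclusion}

For optimal languages, we have determined how emergent complexity grows in the BBIG. A node that hears from $r$ nodes has emergent complexity tending to infinity in probability exactly when $r\,T(A(c))\to\infty$. Its gain then follows a Gumbel law on the Busy Beaver scale. The censored EEAC obeys the same law with $r=N$ as soon as one message is passed. Almost surely, it satisfies the logarithmic bound with the optimal coefficient $\tau$ in place of $\tau-\Omega$. With two or more isolated cycles, the uncensored EEAC satisfies no such bound, because a single long program can make it negative.

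\appendix
\section{Extended proofs}

\subsection{Lemma \ref{lem:gap} Extended}\label{app:gap}

\begin{proof}
\emph{Step 1: transfer to the real line.}
Fix a computable pairing bijection with $\langle x,j\rangle\ge x$. By the coding theorem,
\[
\nu(x,j)\le C\sum_{V(q)=\langle x,j\rangle}2^{-|q|}.
\]
Assign to $q$ the interval $[\alpha_{t(q)-1},\alpha_{t(q)})$, which has length $2^{-|q|}$. These intervals tile $[0,\alpha)$. If $V(q)=\langle x,j\rangle$, put $j(z)=j$ on the interval of $q$. When $x>n$, this interval lies in $[\alpha_n,\alpha)$. Let
\[
G(a,n)=\{z\in[\alpha_n,\alpha):a<j(z)\le n\}.
\]
By \eqref{eq:hT}, it suffices to prove that $\lim_a\limsup_n\Leb(G(a,n))/h(n)=0$, where $\Leb$ is Lebesgue measure.

Suppose not. The sets $G(a,n)$ decrease with $a$. So there is a rational $\varepsilon>0$ such that, for every $a$,
\begin{equation}\label{eq:bad}
\Leb(G(a,n))>2\varepsilon h(n)\qquad\text{for infinitely many }n.
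\end{equation}
Let $\eta=\varepsilon/6$ and $\rho(z)=z-\alpha_{j(z)}$. For integers $0\le b<k$, define
\[
F(b,k)=\{z\in[0,\alpha):\eta2^{-k}\le\rho(z)<\eta2^{-b}\}.
\]
Uniformly in $b$ and $k$, this is a computably enumerable disjoint union of intervals with rational endpoints.

\emph{Step 2: dyadic cells.}
Consider the grid of half-open dyadic intervals and its translate by $1/3$. Given $b$, choose $a$ with $h(a)\le\eta2^{-b}$. Take a large $n$ satisfying \eqref{eq:bad}, and let $k>b$ satisfy $3h(n)<2^{-k}\le6h(n)$.

Distinct level-$k$ endpoints of the two grids are at least $2^{-k}/3>h(n)$ apart. Hence $[\alpha_n,\alpha]$ lies in a single level-$k$ cell of one of the grids.

The points $z\in G(a,n)$ with $z\ge\alpha_n+\varepsilon h(n)$ form a set of measure greater than $\varepsilon h(n)\ge\eta2^{-k}$. They satisfy $\varepsilon h(n)\le\rho(z)<h(a)$, so they belong to $F(b,k)$. Writing $I_k(y)$ for the level-$k$ cell of that grid containing $y$, we obtain
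\begin{equation}\label{eq:cell}
\Leb\bigl(I_k(\alpha)\cap F(b,k)\bigr)>\eta2^{-k}.
\end{equation}
One of the two grids admits such a $k$ for infinitely many $b$. Since $F(b,k)$ decreases with $b$, that grid admits such a $k$ for every $b$. Fix this grid.

\emph{Step 3: a randomness test.}
Let $O_m$ be the set of reals $y$ for which there is a chain $0=k_0<k_1<\dots<k_m$ with
\[
\Leb\bigl(I_{k_i}(y)\cap F(k_{i-1},k_i)\bigr)>\eta2^{-k_i}\qquad(1\le i\le m).
\]
Each of these inequalities can be verified in finite time when it is true. So $O_m$ is a computably enumerable union of cells, uniformly in $m$. By \eqref{eq:cell}, $\alpha\in O_m$ for all $m$.

To estimate $\Leb(O_m)$, choose the chain greedily. Put $\sigma_0(y)=0$, and let $\sigma_i(y)$ be the least $k>\sigma_{i-1}(y)$, if there is one, with
\[
\Leb\bigl(I_k(y)\cap F(\sigma_{i-1}(y),k)\bigr)>\eta2^{-k}.
\]
These functions need not be computable. Because $F(b,k)$ decreases with $b$, induction gives $\sigma_i(y)\le k_i$ for every chain for $y$. Thus $O_i$ is exactly the set on which $\sigma_i$ is defined.

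For $y\in O_i$, the functions $\sigma_0,\dots,\sigma_i$ are constant on the cell $I_{\sigma_i(y)}(y)$. These cells therefore partition $O_i$. Let
\[
H_i=\{z\in O_i:z\in F(\sigma_{i-1}(z),\sigma_i(z))\}.
\]
Summing over the cells gives $\Leb(H_i)\ge\eta\Leb(O_i)\ge\eta\Leb(O_m)$ for $i\le m$.

For a given $z$, the value $\rho(z)$ lies in at most one of the intervals $[\eta2^{-\sigma_i(z)},\eta2^{-\sigma_{i-1}(z)})$. So the $H_i$ are disjoint subsets of $[0,1]$, and
\[
\Leb(O_m)\le\frac1{\eta m}.
\]
Since $\alpha$ is irrational, it is interior to every cell that contains it. After a computable reindexing, the interiors of the enumerated cells form a Martin-L\"of test covering $\alpha$. This contradicts the randomness of $\alpha$.
\end{proof}

\subsection{Theorem \ref{thm:as} Extended}\label{app:sharp}

\begin{proof}[Proof of part \textup{(b)}]
Use one communication round. Let $\lfloor\tau N\rfloor$ vertices receive an edge from every vertex, and let the others receive none. Then $\tau_N\to\tau$. Put $M_N=\max_{i\le N}X_i$. By \eqref{eq:iso} and Lemma~\ref{lem:iso}, almost surely
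\[
E_N^\circ\le\tau A(M_N)+o(\lg N).
\]
In view of part (a), it suffices to show that $\liminf A(M_N)/\lg N\le1$ almost surely.

For integers $\ell\ge1$ and $0\le i<2^\ell\alpha$, let $x(\ell,i)$ be the least $n$ with $\alpha_n>i2^{-\ell}$. This function is partial computable. Give the pair $(\ell,i)$ the weight $\ell^{-2}2^{-\ell}$. The total weight is finite, so the coding theorem and \eqref{eq:coding} yield
\begin{equation}\label{eq:weights}
A(x(\ell,i))\le\ell+2\lg\ell+C,\qquad
\PP[X=x]\ge\kappa\sum_{x(\ell,i)=x}\ell^{-2}2^{-\ell}.
\end{equation}

Fix $0<\delta<1/2$ and a large $\ell_0$. Let $\mathcal S$ be the set of numbers
\[
x=x(\ell,\lceil2^\ell\alpha\rceil-j),\qquad \ell\ge\ell_0,\quad 1\le j\le2^{\delta\ell}.
\]
Such an $x$ has $h(x)\le j2^{-\ell}$. By \eqref{eq:hT} and Lemma~\ref{lem:complex}, $T(x-1)\le Cj2^{-\ell}$. Together with \eqref{eq:weights}, this has two consequences. First, if $\ell_0$ is large enough,
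\begin{equation}\label{eq:simple}
(1-2\delta)A(x)\le-\lg T(x-1)\qquad(x\in\mathcal S).
\end{equation}
Second,
\[
\sum_{x\in\mathcal S}\frac{\PP[X=x]}{T(x-1)}
\ge\kappa\sum_{\ell\ge\ell_0}\frac1{\ell^2}\sum_{j\le2^{\delta\ell}}\frac1j=\infty .
\]

For an i.i.d.\ sequence on $\NN$ with unbounded support, the events ``$x$ is a value of the running maximum'' are independent and have probabilities $\PP[X=x]/\PP[X\ge x]$ \cite{Shorrock}. By the second Borel--Cantelli lemma, almost surely $X_N=M_N\in\mathcal S$ for infinitely many $N$.

On the other hand, $\PP[X\ge1,\ T(X-1)\le u]\le u$ for all $u>0$. Take $u=N^{-1-\delta}$. By the first Borel--Cantelli lemma, almost surely $-\lg T(X_N-1)<(1+\delta)\lg N$ for all large $N$ with $X_N\ge1$. With \eqref{eq:simple}, this gives
\[
\liminf_{N\to\infty}\frac{A(M_N)}{\lg N}\le\frac{1+\delta}{1-2\delta}.
\]
Let $\delta\to0$ along a sequence.
\end{proof}

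\subsection{Theorem \ref{thm:raw} Extended}\label{app:raw}

\begin{proof}[Proof of parts \textup{(b)} and \textup{(c)}]
In this proof, constants may depend on the fixed $c$.

\emph{Step 1: a computable substitute for $A$.}
Let $S$ be $X$ or $Y$, and fix a computable enumeration of $\{p:S(p)>0\}$ without repetitions. Let $\mu_S(p)$ be the sum of $2^{-|p'|}$ over the programs $p'$ with $S(p')=S(p)$ that are listed no later than $p$. Define the positive integer
\[
\widetilde A_S(p)=\min\bigl\{S(p),\ 1+\lceil-\lg\mu_S(p)\rceil\bigr\}.
\]
This is a partial computable function of $p$. By \eqref{eq:coding} and $A(x)\le x+C$, we have $A(S)\le\widetilde A_S+C$.

If $S(p)=x$ and $\widetilde A_S(p)>2A(x)$, then $\mu_S(p)<4\cdot2^{-2A(x)}$. Since $\mu_S$ is a running total, all such programs together have weight at most $4\cdot2^{-2A(x)}$. As $A(x)\to\infty$, it follows that
\begin{equation}\label{eq:proxy}
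\PP\bigl[S>n,\ \widetilde A_S>2A(S)\bigr]\le4\gamma\sum_{x>n}2^{-2A(x)}=o(T(n)).
\end{equation}

\emph{Step 2: two kinds of programs with a large output.}
Let $W=\max\{X,Y\}$. Let $Q=\lfloor\widetilde A_Y/\widetilde A_X\rfloor$ if $Y>0$, and $Q=0$ otherwise. Then $Q$ is a statistic and $Q\le Y\le W$. The function $\min\{X,Y\}$ is also a statistic, and
\[
\PP[W>n]=\PP[X>n]+\PP[Y>n]-\PP[\min\{X,Y\}>n].
\]
By Lemma~\ref{lem:limit}, the limits
\[
\lambda=\lim_n\frac{\PP[W>n]}{T(n)}\in[1,\infty),\qquad
\theta=\lim_n\PP[Q\le n\mid W>n]
\]
exist. Neither depends on the network.

Fix an integer $a\geq 1$. Call a program with $W>n$ \emph{typical} if both of the following hold:
\begin{itemize}
\item $Q\le a$ or $Q>n$;
\item each $S\in\{X,Y\}$ with $S>n$ satisfies $A(S)>n^4$ and $\widetilde A_S\le2A(S)$.
\end{itemize}
Let $\varepsilon_a=\limsup_n\PP[\text{not typical}\mid W>n]$. Apply Lemma~\ref{lem:gap} to $\nu(x,j)=\gamma^{-1}\PP[W=x,\ Q=j]$, $j\ge1$. This measure is lower semicomputable, because $Q\ge1$ forces $X,Y>0$. Together with Lemma~\ref{lem:complex} and \eqref{eq:proxy}, this shows that $\varepsilon_a\to0$ as $a\to\infty$.

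We claim that, for $n$ large in terms of $a$, every typical program satisfies
\begin{align}
Q\le a\ &\Longrightarrow\ X>n,\quad A(X)>n^4,\quad A(Y)\le(2a+3)A(X),\label{eq:plus}\\
Q>n\ &\Longrightarrow\ A(Y)>n^4,\quad A(X)\le3A(Y)/n.\label{eq:minus}
\end{align}
For \eqref{eq:plus}, suppose that $X\le n$. Then $Y>n$, so $\widetilde A_Y\ge n^4-C$, while $\widetilde A_X\le n$. This contradicts $Q\le a$. Hence $X>n$, and $A(X)>n^4$. If $Y>0$, then $A(Y)\le(a+1)\widetilde A_X+C\le(2a+3)A(X)$. If $Y=0$, then $A(Y)$ is a constant and the bound is immediate.

For \eqref{eq:minus}, we have $Y\ge Q>n$. Hence $A(Y)>n^4$ and
\[
2A(Y)\ge\widetilde A_Y\ge n\widetilde A_X\ge n\bigl(A(X)-C\bigr),
\]
which gives the claim.

\emph{Step 3: the two largest values.}
Fix $s$ and let $m=B(\lg N-s)$. The number of $i\le N$ with $W_i>m$ is binomial, with mean tending to $\lambda2^s$. So it is at least $2$ with limiting probability as close to $1$ as we wish, if $s$ is large.

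By \eqref{eq:coding} and Lemma~\ref{lem:complex}, $\PP[W=x]=o(T(x))$. The probability of a tie above $m$ is therefore at most
\[
N^2\,\PP[W>m]\,\sup_{x>m}\PP[W=x]\to0 .
\]
Also $m\ge\max\{N^2,B(\lg N-d_N)\}$ eventually. Letting $s\to\infty$, we conclude the following. With probability tending to $1$, the largest $W_i$ is attained at a unique index, and the second largest value $n$ satisfies
\begin{equation}\label{eq:second}
n\ge\max\{N^2,\ B(\lg N-d_N)\}.
\end{equation}

A union bound gives $\PP[\max_iW_i>B(\lg N+d_N)]\le C2^{-d_N}\to0$. With \eqref{eq:small}, this proves the upper bound on $|E_N|$.

\emph{Step 4: one program determines the sign.}
Condition on the index $i$ of the unique maximum and on all other programs, and assume \eqref{eq:second}. Then $p_i$ has the distribution $\PP[\,\cdot\mid W>n]$.

Let $u_j$ be the average, over placements, of the number of vertices whose networked output comes from $p_j$. Ties are resolved by the least index. Then $u_j\ge0$, $\sum_ju_j=N$, and
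\[
NE_N=\sum_j\bigl(u_jA(X_j)-A(Y_j)\bigr).
\]
By \eqref{eq:small}, the terms with $j\ne i$ contribute at most $2Nn\le n^2$ in absolute value.

Suppose that $p_i$ is typical. In case \eqref{eq:plus}, $X_i$ is strictly the largest first output, so $u_i=N\tau_N$. For large $N$, the $i$th term is at least $(N\tau_N-2a-3)A(X_i)\ge n^4$, and $E_N>n$. In case \eqref{eq:minus}, the $i$th term is at most $(3N/n-1)A(Y_i)\le-n^4/2$, and $E_N<-n$.

The probabilities of these two cases are within $\varepsilon_a+o(1)$ of $\theta$ and $1-\theta$, respectively. Letting $a\to\infty$ and using \eqref{eq:second} proves both limits in (b).

\emph{Step 5: both signs occur.}
By (U) with $g(x,y)=x$, the programs with $X=Y>n$ have probability at least $\kappa T(n)$. For large $n$, none of them satisfies the conclusion of \eqref{eq:minus}. Hence $\theta+\varepsilon_a\ge\kappa/\lambda$.

The programs in \eqref{eq:delayed} with $z>n$ also have probability at least $\kappa T(n)$. For large $n$, none of them satisfies the conclusion of \eqref{eq:plus}. Hence $1-\theta+\varepsilon_a\ge\kappa/\lambda$. Letting $a\to\infty$ gives $0<\theta<1$.

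\emph{Step 6: part \textup{(c)}.}
Now $W=Y=X$. Step~3 and the first two paragraphs of Step~4 apply unchanged. By Lemma~\ref{lem:complex}, $A(X_i)>n^4$ with probability tending to $1$. Since some $r_v\ge2$, we have $u_i-1=N\tau_N-1\ge1/N$. Therefore $NE_N\ge n^4/N-n^2>Nn$. With \eqref{eq:second} and the upper bound from Step~3, this proves (c).
\end{proof}

\end{document}
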